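# Delay and Extrapolate Is Accurate for Long LMS Filters Without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—The delay and extrapolate method estimates the misalignment of an adaptive filter from a few taps whose true values are zero. Wu, Jalali and Nuzman justified it for the least mean squares (LMS) algorithm with independent input vectors, an assumption that a tapped delay line violates. In this paper, we treat the delay line itself. For a long filter with $L$ taps and any learning rate $\beta/L$ with $0<\beta<2$, we prove that the error covariance given the input is, with high probability, close in operator norm to an explicit multiple of the identity. This holds for memoryless sources with any finite moment of order above two, and for Gaussian and linear sources with memory. The ratio of estimated to true misalignment then follows an $F$ distribution, up to an error that we bound. For Gaussian sources, the range of learning rates cannot be extended beyond 2, and for spectra bounded above and below the covariance bound is optimal up to a factor $\sqrt{\log L}$.**

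## I. Introduction

An echo canceller must converge quickly and then stay accurate, and no fixed learning rate does both well. Variable-rate algorithms resolve the conflict by using the current misalignment, which is not observable. The delay and extrapolate method of Yamamoto and Kitayama [2] estimates it from artificial taps whose correct values are zero. The method works if the error is shared evenly among the taps.

Wu, Jalali and Nuzman [1] examined this premise for LMS in the *block model*, where successive input vectors are independent. They computed the limiting error covariance for i.i.d. entries with four moments and for correlated Gaussian entries (see also [3]). They also argued heuristically that the ratio of estimated to true misalignment has an $F$ distribution. For the *sequence model*, where consecutive vectors share all but one sample, they report only empirical agreement.

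Exact analyses of the sequence model are practical only for short filters [4], [5]. Butterweck developed a power series in the learning rate [6] and an approximate wave theory of long filters [7]. The closest rigorous work is that of Li and Wu [8]. They condition on a dependent input and use a telescoping identity to obtain an isotropic Gaussian limit and its first correction. Their dimension is fixed and their learning rate tends to zero, so their results do not cover rates $\beta/L$ with $L$ large. Shen, Zhang and Zhou [9] allow rates of order $1/L$, but require martingale-difference input vectors, which excludes a delay line.

The goal of this paper is to justify the method in the sequence model for every $\beta\in(0,2)$. We start from the conditioning and the identity of [8], a matrix relative of the energy relation in [10]. The new work is to control the rare input windows in which LMS amplifies the error, under very weak moment assumptions, and to show that the leading fluctuation of the covariance cancels on average. Most statements hold in probability, because mean-square and typical behavior can differ greatly [8], [11].

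Section II sets up the model. Section III states the results on the error covariance, and Section IV applies them to the estimator. Section V discusses sharpness, and Section VI concludes. The proofs are in the appendices.

## II. Background

### A. Sequence model and the LMS algorithm

Let $(x_t)_{t\in\mathbb Z}$ be stationary with mean zero and variance one. Put $\mathbf x_t=[x_t,\dots,x_{t-L+1}]^\top$ and $R=\mathrm E[\mathbf x_t\mathbf x_t^\top]$. The output is $y_t=\mathbf x_t^\top\mathbf w^*+z_t$, where the $z_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of the input. With learning rate $\mu=\beta/L$, the LMS error $\mathbf e_t=\mathbf w_t-\mathbf w^*$ obeys

$$\mathbf e_{t+1}=A_t\mathbf e_t+\mu\mathbf x_tz_t,\qquad A_t=I-\mu\mathbf x_t\mathbf x_t^\top, \tag{1}$$

from a deterministic $\mathbf e_0$. Unless stated otherwise, $\beta\in(0,2)$ is fixed. Define

$$\nu=\frac{\mu\sigma^2}{2-\beta},\qquad b_t=\mu\|\mathbf x_t\|^2,\qquad \bar b=1+\frac\beta2 .$$

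Thus $\mathrm E b_t=\beta<\bar b<2$.

Over a time interval $\mathcal I$, recursion (1) multiplies the error by a matrix $\Phi_{\mathcal I}$ and adds noise whose covariance given the input is $Q_{\mathcal I}$. For $\mathcal I=[0,t)$ we write $\Phi_t$ and $P_t$. Given the input,

$$\mathbf e_t\sim\mathcal N(\Phi_t\mathbf e_0,P_t).$$

Let $P_\infty$ be the increasing limit of $Q_{[-t,0)}$. When it is finite, $\mathbf e_\infty$ denotes a vector with conditional law $\mathcal N(0,P_\infty)$, and $\Phi_\infty=0$. The matrix studied in [1] is $U_t=\mathrm E[\mathbf e_t\mathbf e_t^\top]$.

Matrix norms are operator norms unless marked $F$ for Frobenius. Positive constants $c,C$ depend only on $\beta$ and on the source and its stated parameters. Throughout, $L$ exceeds a threshold with the same dependence.

### B. Delay-and-extrapolate estimator

Write $L=L_1+L_2$, where the first $L_1$ entries of $\mathbf w^*$ are the artificial zeros. Split $\mathbf e_t$ accordingly into an observed part $\mathbf e_{t,1}$ and an unobserved part $\mathbf e_{t,2}$. The misalignment and its estimate are

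$$\Delta_t=\|\mathbf e_{t,2}\|^2,\qquad \hat\Delta_t=\frac{L_2}{L_1}\|\mathbf e_{t,1}\|^2 .$$

## III. Error covariance of the filter coefficients

Call the filter *$(\varepsilon,\delta,T)$-isotropic* if $P_\infty$ is almost surely finite, $\mathbf e_t\to\mathbf e_\infty$ in distribution, and for each $t\in[T,\infty]$, with probability at least $1-\delta$,

$$\|P_t/\nu-I\|\le\varepsilon,\qquad \|\Phi_t\|\le\exp(-\lfloor t/T\rfloor/4). \tag{2}$$

Our first result concerns sources that need not be Gaussian.

**Theorem 1.** *(a) Let the $x_t$ be i.i.d. with $\mathrm E|x_t|^p<\infty$ for some $p\in(2,4]$. For every $\varepsilon\in[1/L,1/2]$, the filter is $(\varepsilon,\delta,T)$-isotropic with $T\le CL\log^7L$ and*

$$\delta=C\log^9L\,\Big[\big(\varepsilon L^{1-2/p}\big)^{-p/2}+L^{-(p-2)^2/(2p)}\Big].$$

*(b) Let $x_t=\sum_l\varphi_l\xi_{t-l}$, where $\sum_l|\varphi_l|<\infty$ and $\sum_l\varphi_le^{il\omega}$ has no real zero. Let the $\xi_t$ be i.i.d. with mean zero, variance one and a finite moment of order $p>4$. Then the filter is $(L^{-c},L^{-c},T)$-isotropic with $T\le L^2$.*

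Compared with Theorem 1 of [1], part (a) drops the independence of the input vectors and needs only slightly more than a finite variance. The time $T$ is optimal up to logarithms, since $\|\Phi_t\|\ge1$ for $t<L$.

Next we consider Gaussian sources with memory. The spectral density $S$ is normalized so that white input has $S\equiv1$.

**Theorem 2.** *Let $(x_t)$ be Gaussian with $S\le M$. Put $\lambda=\lambda_{\min}(R)$ and $\Lambda=\log(L/\lambda)$.*

*(a) If $\Lambda\le cL$, the filter is $(C\sqrt{\Lambda/L},\,L^{-10},\,T)$-isotropic with $T\le CL\Lambda^7/\lambda^5$.*

*(b) If $\inf S>0$, then $Y=P_\infty/\nu-I$ satisfies*

$$\big\|\mathrm E\big[Y\,\mathbf 1\{\|Y\|\le1/2\}\big]\big\|\le\frac{C\log^{11}L}{L}.$$

*(c) If $\inf S>0$ and $\beta\le2/(2+3M)$, then $U_t$ converges to a finite limit $U_\infty$, and*

$$\|U_\infty/\nu-I\|\le\frac{C\log^{11}L}{L}.$$

For the block model, Theorem 2 of [1] gives the limit

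$$\frac{\mu\sigma^2}{1-\phi}(2I-2\mu R)^{-1},\qquad \phi=\mathrm{Tr}\big(\mu R(2I-2\mu R)^{-1}\big).$$

Since $\|R\|\le M$, this equals $\nu(I+O(1/L))$. Part (c) therefore shows that their formula holds for the delay line with relative error $O(L^{-1}\log^{11}L)$. Part (b) extends this to every $\beta<2$, after discarding an event of probability at most $L^{-10}$.

Part (a) allows very poor conditioning. In particular, $\Lambda=o(L)$ whenever $S>0$ almost everywhere. To see this, recall that a trigonometric polynomial of degree at most $L$ that is bounded by 1 outside a set of measure $s\le\pi/2$ is bounded by $e^{CLs}$ everywhere [12]. For a unit vector $\mathbf u$, it follows that $|\sum_ju_je^{ij\omega}|^2\ge e^{-CLs}/2$ on a set of measure at least $s$. Hence $\lambda\ge c_se^{-CLs}$ for every small $s$.

Both theorems rest on two lemmas. For an interval of length $n$, let $X$ be the $L\times n$ matrix with columns $\mathbf x_t$. Let $N$ be the strictly lower triangular part of $X^\top X$, let $H=(I+\mu N)^{-1}$, and let $\mathbf v_t$ be the columns of $XH$. In every case above, we write $\lambda=\lambda_{\min}(R)$ and take $M$ to be a bound on the spectral density. Call the interval *exciting* if $\|XX^\top-nR\|\le n\lambda/2$.

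**Lemma 1.** *On every interval, $\Phi=I-\mu XHX^\top$, and*

$$\frac Q\nu=\mu\sum_t(2-\beta)\mathbf v_t\mathbf v_t^\top,\qquad I-\Phi\Phi^\top=\mu\sum_t(2-b_t)\mathbf v_t\mathbf v_t^\top. \tag{3}$$

*If all $b_t\le\bar b$, then $\|\Phi\|\le1$ and $\|H\|\le2/(2-\bar b)$. If also $n\ge L$ and the interval is exciting, then*

$$\|\Phi\|^2\le e^{-\vartheta},\qquad \vartheta=\frac{c\lambda L}{n\log^2n}.$$

The two sums in (3) differ only through $b_t-\beta$, which explains the even spread of the error. However, an unbounded source eventually produces windows with $b_t>2$. We measure their effect by the *gain*

$$g(\mathcal I)=\log^+\big\|\Phi_{\mathcal I}\Phi_{\mathcal I}^\top+Q_{\mathcal I}/(2\nu)\big\| .$$

**Lemma 2.** *The gain is subadditive over adjacent intervals, and $g(\{t\})=\log^+(1+b_t(b_t-\bar b))$.*

*Let $n\ge L$, $k=\lceil8\vartheta^{-1}\log L\rceil$, $T=kn$ and $\varepsilon\in[1/L,1/2]$. Call an interval of length $T$ good if $|b_t-\beta|\le\varepsilon(2-\beta)/2$ throughout it and at least $k/4$ of its $k$ consecutive blocks of length $n$ are exciting. If the source is mixing in the sense of ergodic theory and*

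$$\delta_0:=\Pr([0,T)\text{ is not good})+\max_{r\le T}\mathrm E\,g([0,r))<1,$$

*then the filter is $(\varepsilon,6\delta_0,T)$-isotropic.*

All sources in Theorems 1 and 2 are mixing, and no mixing rate is needed. The theorems are proved in Appendices A and B, and the lemmas in Appendix D.

## IV. Accuracy of the estimator

Let $F$ have the $F_{L_1,L_2}$ distribution, and define

$$d_t=\sup_s\big|\Pr(\hat\Delta_t/\Delta_t\le s)-\Pr(F\le s)\big| .$$

**Corollary 1.** *Suppose the filter is $(\varepsilon,\delta,T)$-isotropic with $\varepsilon\le1/2$, and let $t\in[T,\infty]$. Put $\kappa=(1+\varepsilon)/(1-\varepsilon)$ and $\delta'=\delta+\nu^{-1/2}\|\mathbf e_0\|e^{-\lfloor t/T\rfloor/4}$. For all $s>0$,*

$$\Pr(F\le s/\kappa)-\delta'\le\Pr(\hat\Delta_t/\Delta_t\le s)\le\Pr(F\le\kappa s)+\delta'. \tag{4}$$

*Consequently, $d_t\le\varepsilon\sqrt{\min(L_1,L_2)}+\delta'$.*

When $\varepsilon,\delta\to0$, inequality (4) gives $\hat\Delta_\infty/\Delta_\infty\to1$ in probability as soon as $L_1,L_2\to\infty$. The $F$ law proposed in [1] is asymptotically exact for $L_1=o(L/\Lambda)$ under Theorem 2(a). Under Theorem 1(a), it is asymptotically exact for $L_1\le L^{2-4/p-\eta}$, with any fixed $\eta>0$. In these ranges, $F$ quantiles give asymptotically valid prediction intervals for the misalignment without knowledge of $\sigma^2$ or the input spectrum. The term $\delta'$ also bounds how long one must wait before using them.

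The cancellation in Theorem 2(b) squares the rate, up to logarithms.

**Corollary 2.** *For a Gaussian source with $0<\inf S\le\sup S<\infty$ and any $\beta\in(0,2)$,*

$$d_\infty\le\frac{CL_1\log^{11}L}{L}.$$

Both corollaries are proved in Appendix C.

## V. Sharpness of the results

**Proposition 1.** *Let the source be Gaussian with $S\le M$.*

*(a) If $0<\beta<2$ and $P_\infty$ is almost surely finite, then $\Pr(\|P_\infty/\nu-I\|>c/\sqrt L)\ge c$.*

*(b) If $\beta>2$, then $\|\mathbf e_t\|\to\infty$ in probability as $t\to\infty$.*

The proof is in Appendix E. When $\inf S>0$, the accuracy in Theorem 2(a) is thus optimal up to $\sqrt{\log L}$. The smaller error in Theorem 2(b) comes from averaging over inputs.

We do not claim that the range of $\beta$ in Theorem 2(c), or the powers of the logarithms, are optimal. Our results are bounds for large $L$, whereas the block-model formulas of [1] are exact for each $L$.

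## VI. Conclusion

A long LMS filter driven by a delay line spreads its steady-state error evenly, for every fixed $\beta<2$ and a broad class of sources. This yields a proof of the $F$ law for delay and extrapolate in the sequence model, with error bounds and a convergence time. The endpoint $p=2$, and learning rates controlled by the estimate itself, are not covered here.

## References

[1] Y. Wu, S. Jalali and C. Nuzman, "On accuracy of delay and extrapolate method in online misalignment estimation."

[2] S. Yamamoto and S. Kitayama, "An adaptive echo canceller with variable step gain method," *IEICE Trans.*, 1982.

[3] A. Feuer and E. Weinstein, "Convergence analysis of LMS filters with uncorrelated Gaussian data," *IEEE Trans. ASSP*, 1985.

[4] S. Florian and A. Feuer, "Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case)," *IEEE Trans. ASSP*, 1986.

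[5] S. C. Douglas and W. Pan, "Exact expectation analysis of the LMS adaptive filter," *IEEE Trans. Signal Process.*, 1995.

[6] H. J. Butterweck, "Iterative analysis of the steady-state weight fluctuations in LMS-type adaptive filters," *IEEE Trans. Signal Process.*, 1999.

[7] H. J. Butterweck, "Traveling-wave model of long LMS filters," in *Least-Mean-Square Adaptive Filters*, Wiley, 2003.

[8] X. Li and W. B. Wu, "Gaussian limits for SGD without stationary moments," arXiv:2610.05599, 2026.

[9] Y. Shen, Y. Zhang and W.-X. Zhou, "SGD with dependent data: Optimal estimation, regret, and inference," arXiv:2601.01371, 2026.

[10] N. R. Yousef and A. H. Sayed, "A unified approach to the steady-state and tracking analyses of adaptive filters," *IEEE Trans. Signal Process.*, 2001.

[11] V. H. Nascimento and A. H. Sayed, "On the learning mechanism of adaptive filters," *IEEE Trans. Signal Process.*, 2000.

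[12] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995, Sec. 5.1.

[13] K. Ball, E. Carlen and E. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 1994.

[14] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[15] M. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, 2007.

[16] S. Aida, T. Masuda and I. Shigekawa, "Logarithmic Sobolev inequalities and exponential integrability," *J. Funct. Anal.*, 1994.

[17] P. Oswald and W. Zhou, "Convergence analysis for Kaczmarz-type methods in a Hilbert space framework," *Linear Algebra Appl.*, 2015.

[18] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.

## Appendix A: Proof of Theorem 1

Write $|||Z|||_p=(\mathrm E\|Z\|^p)^{1/p}$. In part (a), put $\xi_t=x_t$.

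**A matrix inequality.** The Schatten $q$-norm is $(2,\sqrt{q-1})$-smooth [13]. For $q=\log L$ and matrices of size at most $L$, it is within a factor $e$ of the operator norm. The Rosenthal–Burkholder inequality [14, Theorem 4.1] and Minkowski's inequality therefore give, for matrix martingale differences $Z_j$ and $p\ge2$,

$$\Big|\Big|\Big|\sum_jZ_j\Big|\Big|\Big|_p\le C\sqrt{\log L}\,\Big(\sum_j|||Z_j|||_p^2\Big)^{1/2}.$$

Let $D_j$ and $G_d$ be deterministic matrices, finitely many of them nonzero. Suppose $\|D_j\|\le1$ and at most $K$ of the $D_j$ are nonzero. Apply the inequality to the sum over $j$ and then to the sum over $d$, using that $\xi_j$ is independent of earlier samples. This gives

$$\Big|\Big|\Big|\sum_j\sum_{d\ge1}\xi_j\xi_{j-d}D_jG_d\Big|\Big|\Big|_p\le C\log L\,\Big(K\sum_d\|G_d\|^2\Big)^{1/2}. \tag{A.1}$$

**Excitation.** Let $n\ge L$. The matrix $XX^\top$ is a sum, with weights $\varphi_l\varphi_{l'}$, of the matrices with $(i,i')$ entries $\sum_{t=1}^n\xi_{t-i-l}\xi_{t-i'-l'}$. Fix $l,l'$ and put $d=i'+l'-i-l$.

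The entries with $d\ge1$ form a matrix as in (A.1). Here $D_j=\mathrm{diag}_i\,\mathbf 1\{1\le j+i+l\le n\}$, and $G_d$ is the indicator of one diagonal. Thus $K\le2n$ and $\sum_d\|G_d\|^2\le2L$. The entries with $d\le-1$ are handled by transposition.

The entries with $d=0$ lie on one diagonal. After centering, they are differences of partial sums of at most $2n$ variables $\xi_j^2-1$. With $p'=\min(p,4)$, the inequalities of Doob and von Bahr–Esseen give

$$\mathrm E\max_{r\le m}\Big|\sum_{j=1}^r(\xi_j^2-1)\Big|^{p'/2}\le Cm. \tag{A.2}$$

Summing over $l,l'$, we obtain

$$\mathrm E\|XX^\top-nR\|\le C\big(\sqrt{nL}\log L+n^{2/p'}\big). \tag{A.3}$$

**Part (a).** Take $n=\lceil C_1L\log^2L\rceil$ with $C_1$ large, so that $T\le CL\log^7L$. By (A.3), each block is exciting with probability at least $3/4$. Alternate blocks are independent. By Hoeffding's inequality, fewer than $k/4$ blocks are exciting with probability at most $e^{-k/16}\le1/L$.

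Now let $\mathcal I$ have length $m\le L$, with times labeled $1,\dots,m$. By (A.2),

$$\Pr\Big(\max_{t\in\mathcal I}|b_t-\beta|>s\Big)\le CL^{1-p/2}s^{-p/2}. \tag{A.4}$$

The gain vanishes when all $b_t\le\bar b$. Hence $\Pr(g(\mathcal I)>0)\le\pi_L:=CL^{1-p/2}$.

To bound the size of the gain, fix $u>0$ and let $W=\mathrm{diag}(e^{-ut/L})$. Then

$$(WNW^{-1})_{t,t-d}=e^{-ud/L}\sum_{j=t-L+1}^tx_jx_{j-d}.$$

This has the form (A.1), with $D_j=\mathrm{diag}_t\,\mathbf 1\{j\le t<j+L\}$ and $G_d$ equal to $e^{-ud/L}$ times the $d$th lower shift. Here $K\le2L$ and $\sum_d\|G_d\|^2\le L/(2u)$, so

$$|||\mu WNW^{-1}|||_p\le C\log L/\sqrt u .$$

If $\|\mu WNW^{-1}\|\le1/2$, then $H=W^{-1}(I+\mu WNW^{-1})^{-1}W$ has norm at most $2e^u$. Therefore

$$\Pr(\|H\|>2e^u)\le C(u^{-1}\log^2L)^{p/2}.$$

We have $\|H\|\ge1$ and $\mu\|X\|^2\le\sum_tb_t$. The formulas for $\Phi$ and $Q$ in Lemma 1 then give

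$$g(\mathcal I)\le\log2+2\log\|H\|+2\log\Big(1+\sum_tb_t\Big).$$

By Markov's inequality, the last logarithm exceeds $u$ with probability at most $3Le^{-u}$. It follows that $\Pr(g(\mathcal I)>u)\le C(u^{-1}\log^2L)^{p/2}$ for $u\ge\log^2L$, and this bound is trivial for smaller $u$. Since $p>2$,

$$\mathrm Eg(\mathcal I)\le\int_0^\infty\min\big\{\pi_L,\,C(u^{-1}\log^2L)^{p/2}\big\}\,du\le C\pi_L^{1-2/p}\log^2L. \tag{A.5}$$

An interval of length at most $T$ splits into at most $C\log^7L$ such pieces. Summing (A.4) and (A.5) over them bounds $6\delta_0$ by the stated $\delta$, and Lemma 2 applies. If $\delta\ge1$, only the convergence assertions need proof, and they follow from the case $\varepsilon=1/2$.

**Part (b).** For fixed $l,l'$, the variables $\xi_{j-l}\xi_{j-l'}-\mathbf 1\{l=l'\}$ are martingale differences with bounded moments of order $p/2$. The inequalities of Burkholder and Minkowski give $\mathrm E|b_t-\beta|^{p/2}\le CL^{-p/4}$. Also, $g(\{t\})\le C|b_t-\beta|^{p/2}$.

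Take $n=\lceil L^{1+\eta}\rceil$ and $\varepsilon=L^{-\eta}$, so that $T\le L^{1+3\eta}$. Use (A.3) and Markov's inequality for the number of non-exciting blocks, and a union bound for the $b_t$. This yields

$$\delta_0\le CL^{-\eta/2}\log L+CL^{1+3\eta+\eta p/2-p/4}.$$

Since $p>4$, a small enough $\eta$ completes the proof. □

## Appendix B: Proof of Theorem 2

Any finite vector $x$ of consecutive samples has covariance $\Gamma\preceq MI$. For symmetric $B$, the Hanson–Wright inequality states that

$$\Pr\big(|x^\top Bx-\mathrm Ex^\top Bx|>C(\|B\|_F\sqrt u+\|B\|u)\big)\le2e^{-u}. \tag{B.1}$$

In particular,

$$\Pr(|b_t-\beta|>s)\le2e^{-cL\min(s,s^2)},\qquad \mathrm Eg(\{t\})\le\mathrm E\big[b_t^2\mathbf 1\{b_t>\bar b\}\big]\le Ce^{-cL}. \tag{B.2}$$

As in [15], we bound the norm of a Toeplitz matrix by the supremum of a symbol. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $m$ is at most twice its maximum modulus on $8m$ equally spaced points. For $m$ consecutive samples, $\rho(x)=\sup_\omega|\sum_jx_je^{ij\omega}|$ therefore satisfies

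$$\Pr(\rho>C\sqrt{mu})\le Cme^{-u}. \tag{B.3}$$

**Part (a).** Pad the $n+L-1$ samples of a block with zeros, and form the matrix $\tilde X=[X_-\ X\ X_+]$ of all windows that meet these samples. Then $\tilde X\tilde X^\top$ is Toeplitz with symbol $x^\top B_\omega x$, where

$$(B_\omega)_{jj'}=\cos(\omega(j-j'))\,\mathbf 1\{|j-j'|<L\}.$$

We have $\|B_\omega\|\le2L$ and $\|B_\omega\|_F^2\le4nL$. Apply (B.1) to the centered symbol on a grid of $8L$ points.

Each $X_\pm$ is a Toeplitz matrix built from $L-1$ samples and zeros, so (B.3) bounds its norm. Also $\|\mathrm EX_\pm X_\pm^\top\|\le ML$. Hence, for $u\ge1$, with probability at least $1-CLe^{-u}$,

$$\|XX^\top-nR\|\le C(\sqrt{nLu}+Lu).$$

Choose $n=\lceil L\Lambda^2/\lambda^2\rceil$ and $u=c\Lambda^2$. Since $\lambda\le1$,

$$\Pr(\|XX^\top-nR\|>n\lambda/4)\le CLe^{-c\Lambda^2}. \tag{B.4}$$

Then $T\le CL\Lambda^7/\lambda^5\le e^{C\Lambda}$. Union bounds with (B.2) and (B.4) give

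$$\delta_0\le e^{C\Lambda}\big(e^{-c\varepsilon^2L}+e^{-c\Lambda^2}\big). \tag{B.5}$$

Take $\varepsilon$ to be a large constant times $\sqrt{\Lambda/L}$ and apply Lemma 2.

**Part (b).** Now $\lambda\ge\inf S$, so $T\le CL\log^7L$. Work on $[-T,0)$, with sample vector $x$. Fix a unit vector $\mathbf u$ and put $f=\sqrt\mu H^\top X^\top\mathbf u$. By (3),

$$\mathbf u^\top(Q/\nu+\Phi\Phi^\top-I)\mathbf u=\sum_t(b_t-\beta)f_t^2. \tag{B.6}$$

Let $\chi(x)\in[0,1]$ be a product of piecewise linear cutoffs of $\max_t\sqrt{b_t}$ and of $\rho/(\sqrt T\log L)$, chosen so that:

- $\chi=1$ when $\max_tb_t\le(\beta+\bar b)/2$ and $\rho\le\sqrt T\log L$;
- $\chi=0$ when $\max_tb_t\ge\bar b$ or $\rho\ge2\sqrt T\log L$.

Then $\chi$ is $C$-Lipschitz, and $\Pr(\chi\ne1)\le e^{-c\log^2L}$ by (B.2) and (B.3). On its support, $\|x\|\le\rho$ and $\|X\|\le\rho$, while $\|H\|\le C$ and $\|f\|\le C$ by Lemma 1.

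Let $D_t$ project onto the samples in $\mathbf x_t$, so that $b_t=\mu x^\top D_tx$. Let $J$ be the Jacobian of $f$ with respect to $x$. Gaussian integration by parts gives

$$\mathrm E\Big[\chi\sum_t(b_t-\beta)f_t^2\Big]=\mu\,\mathrm E\sum_tf_t^2\,\nabla\chi^\top\Gamma D_tx+2\mu\,\mathrm E\Big[\chi\sum_tf_t(J\Gamma D_tx)_t\Big]. \tag{B.7}$$

The first term is $O(e^{-c\log^2L})$, since $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$.

In the second term, the direction of differentiation depends on $t$. To separate this dependence, put $x^\theta_j=e^{-ij\theta}x_j$ and $\mathcal D(\theta)=\sum_{d=0}^{L-1}e^{-id\theta}$. Then

$$D_tx=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal D(\theta)e^{it\theta}x^\theta\,d\theta,\qquad\int_{-\pi}^\pi|\mathcal D|\le C\log L .$$

By Cauchy–Schwarz,

$$\Big|\sum_tf_t(J\Gamma D_tx)_t\Big|\le C\log L\,\|f\|\sup_\theta\|J\Gamma x^\theta\| .$$

Let a dot denote the derivative in direction $\Gamma x^\theta$, extended linearly to complex directions. The matrix $\dot X$ is a submatrix of the Toeplitz operator with symbol $S(\omega)\sum_jx_je^{ij(\omega-\theta)}$. Hence $\|\dot X\|\le M\rho$, and $\|\dot N\|\le C\rho^2\log T$ by (D.1) below. Differentiating $(I+\mu N^\top)f=\sqrt\mu X^\top\mathbf u$ gives, on the support of $\chi$,

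$$\|\dot f\|=\big\|H^\top(\sqrt\mu\dot X^\top\mathbf u-\mu\dot N^\top f)\big\|\le C(\sqrt\mu\rho+\mu\rho^2\log T)\le C\log^{10}L .$$

Let $Z=\chi\,(Q/\nu+\Phi\Phi^\top-I)$. Since $\mathbf u$ was arbitrary, (B.6) and (B.7) give $\|Z\|\le C$ and $\|\mathrm EZ\|\le CL^{-1}\log^{11}L$.

Outside an event of probability $2L^{-10}$, we have $\chi=1$, $\|Y\|\le1/2$, and the decomposition (D.3) from the proof of Lemma 2. There $\|Y-Z\|=\|\Phi(P'/\nu-I)\Phi^\top\|\le L^{-2}$. Both $Z$ and $Y\mathbf 1\{\|Y\|\le1/2\}$ are bounded, so (b) follows.

**Part (c).** We use the following consequence of the logarithmic Sobolev inequality [16]. If $\Psi$ is a $K$-Lipschitz function of a standard Gaussian vector and $2K^2<1$, then

$$\mathrm E\exp(\Psi^2)\le\exp\big(\mathrm E\Psi^2/(1-2K^2)\big). \tag{B.8}$$

The hypothesis gives $4\beta M/(e(1-\beta))\le8/(3e)<1$. We can therefore choose $a\in(\sqrt\beta,1)$ and $q>1$ with

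$$2q\alpha\beta M<1,\qquad\alpha=\frac2{e(1-a^2)} .$$

The inequalities $\log y\le y/e$ and $(1-a^2)(y^2-1)\le(y-a)^2$ imply $\log\|A_t\|^2\le\alpha(\sqrt{b_t}-a)_+^2$.

Consider an interval of length $s$, containing $j=\lfloor s/n\rfloor$ full blocks. Define

$$\Psi_1^2=\sum_t(\sqrt{b_t}-a)_+^2,\qquad\Psi_2^2=\sum_{\text{blocks}}\min(1,\mathrm{dist})^2 .$$

Here dist is the Euclidean distance from the block's samples to the set where $\|XX^\top-nR\|\le n\lambda/4$. Moving the samples by less than 1 moves $X$ by at most $\sqrt L$. Starting from that set, it moves $XX^\top$ by at most $C\sqrt{nL}\le n\lambda/4$. Thus every non-exciting block contributes 1 to $\Psi_2^2$. Every block containing some $b_t>\bar b$ contributes at least $(1-a)^2$ to $\Psi_1^2$. Applying Lemma 1 to the remaining blocks gives

$$q\log\|\Phi\|^2\le-q\vartheta j+\Psi^2,\qquad\Psi^2=q\Big(\alpha+\frac\vartheta{(1-a)^2}\Big)\Psi_1^2+q\vartheta\Psi_2^2 .$$

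Each sample lies in at most $L$ windows and two blocks, so $\Psi_1$ is $\sqrt\beta$-Lipschitz and $\Psi_2$ is $\sqrt2$-Lipschitz in $x$. As a function of a standard Gaussian vector, $\Psi$ therefore has $K^2\le qM(\alpha\beta+C\vartheta)$. Since $\vartheta$ has order $\log^{-4}L$, we get $1-2K^2\ge c$.

By (B.2) and (B.4), $\mathrm E\Psi^2\le(j+1)/L$. Now (B.8) and $n\le CL\log^2L$ yield

$$\mathrm E\|\Phi\|^{2q}\le\exp\big(-q\vartheta j+C(j+1)/L\big)\le Ce^{-s/L^2}.$$

Fix $q'\in(1,q)$. We have $\|P_\infty\|/\nu\le2\sum_{s\ge0}b_{-s-1}\|\Phi_{[-s,0)}\|^2$, so the inequalities of Hölder and Minkowski give $|||Y|||_{q'}\le CL^2$. It follows that

$$U_t=\mathrm EP_t+\mathrm E[\Phi_t\mathbf e_0\mathbf e_0^\top\Phi_t^\top]\to\mathrm EP_\infty .$$

Finally, Lemma 2 and (B.5) with $\varepsilon=1/2$ give $\Pr(\|Y\|>1/2)\le e^{-c\log^2L}$. By Hölder's inequality, this event contributes $o(1/L)$ to $\mathrm EY$, and (c) follows from (b). □

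## Appendix C: Proofs of the corollaries

**Corollary 1.** Condition on an input satisfying (2). By Pinsker's inequality, removing the mean $\Phi_t\mathbf e_0$ changes any probability by at most $\nu^{-1/2}\|\Phi_t\mathbf e_0\|$.

For the centered vector, the event $\hat\Delta_t/\Delta_t\le s$ is $\zeta^\top P_t^{1/2}DP_t^{1/2}\zeta\le0$, where $\zeta$ is standard Gaussian and $D=\mathrm{diag}(I_{L_1}/L_1,-sI_{L_2}/L_2)$. By Ostrowski's theorem, the eigenvalues of $P_t^{1/2}DP_t^{1/2}/\nu$ are those of $D$ multiplied by factors $\theta_i\in[1-\varepsilon,1+\varepsilon]$. The event therefore has the probability of

$$\frac1{L_1}\sum_{i\le L_1}\theta_i\zeta_i^2\le\frac s{L_2}\sum_{i>L_1}\theta_i\zeta_i^2 .$$

This lies between $\Pr(F\le s/\kappa)$ and $\Pr(F\le\kappa s)$, which proves (4).

The density of $\log\chi_m^2$ is at most $(m/2)^{m/2}e^{-m/2}/\Gamma(m/2)\le\sqrt{m/(4\pi)}$, by Stirling's bound. The density of $\log F$ is thus at most $\sqrt{\min(L_1,L_2)/(4\pi)}$. Since $\log\kappa\le8\varepsilon/3$, the bound on $d_t$ follows. □

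**Corollary 2.** Let $B$ be a centered ball, and put $\ell_B(G)=\frac12\mathrm E[\mathbf 1_B(\zeta)(\zeta^\top G\zeta-\mathrm{Tr}\,G)]$. Then $|\ell_B(G)|\le\|G\|_F$. For symmetric $G$ with $\|G\|\le1/2$,

$$\big|\mathcal N(\mathbf m,I+G)(B)-\mathcal N(0,I)(B)-\ell_B(G)\big|\le C(\|\mathbf m\|^2+\|G\|_F^2). \tag{C.1}$$

To verify this, let $l_\tau$ be the log density of $\mathcal N(\tau\mathbf m,I+\tau G)$, for $0\le\tau\le1$. Direct differentiation in $\tau$ shows that $(l_\tau')^2$ and $|l_\tau''|$ have expectations at most $C(\|\mathbf m\|^2+\|G\|_F^2)$ under that law. Taylor's formula gives (C.1), because the term linear in $\mathbf m$ vanishes by symmetry.

Condition on an input with $\|Y\|\le\varepsilon=C\sqrt{\log L/L}$, and partition $Y$ according to $L_1,L_2$. Write $\mathbf e_{\infty,2}=\sqrt\nu(I+Y_{22})^{1/2}\zeta_2$ with $\zeta_2$ standard Gaussian, and put $\theta=\zeta_2^\top Y_{22}\zeta_2/\|\zeta_2\|^2$.

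The event $\hat\Delta_\infty/\Delta_\infty\le s$ says that $\mathbf e_{\infty,1}/\sqrt{\nu(1+\theta)}$ lies in the ball $B$ of squared radius $sL_1\|\zeta_2\|^2/L_2$. Given $\zeta_2$, this vector is $\mathcal N(\mathbf m,I+G)$, where

$$\mathbf m=\frac{Y_{12}(I+Y_{22})^{-1/2}\zeta_2}{\sqrt{1+\theta}},\qquad I+G=\frac{I+Y_{11}-Y_{12}(I+Y_{22})^{-1}Y_{21}}{1+\theta}.$$

Thus $\mathrm E_{\zeta_2}\|\mathbf m\|^2\le CL_1\varepsilon^2$ and $\|G-(Y_{11}-\theta I)\|\le C\varepsilon^2$. By (C.1), the probability of the event given the input is

$$\Pr(F\le s)+\mathrm E_{\zeta_2}\ell_B(Y_{11}-\theta I)+O(L_1\varepsilon^2).$$

The middle term is a deterministic linear function of $Y$, bounded by $2\sqrt{L_1}\|Y\|$. Average over the input, using Theorem 2(b) and $\Pr(\|Y\|>\varepsilon)\le L^{-10}$. □

## Appendix D: Proofs of the convergence lemmas

**Lemma 1.** The triangular representation and the truncation argument below are familiar from Kaczmarz methods [17].

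Start from an error $\mathbf e$. The residuals $r_t=\mathbf x_t^\top\mathbf e_t-z_t$ solve $(I+\mu N)r=X^\top\mathbf e-z$, and the final error is $\mathbf e-\mu Xr$. This gives the formulas for $\Phi$ and $Q$. Comparing coefficients of $z_t$ shows that $\mathbf v_t=A_n\cdots A_{t+1}\mathbf x_t$. Telescoping $I-A_t^2=\mu(2-b_t)\mathbf x_t\mathbf x_t^\top$ then gives the second identity in (3).

If all $b_t\le\bar b$, then $\|A_t\|\le1$ and

$$H^{-1}+H^{-\top}=2I-\mathrm{diag}(b_t)+\mu X^\top X\succeq(2-\bar b)I .$$

This bounds $\|H\|$.

By repeated halving, the strictly lower triangular part $B_<$ of an $n\times n$ matrix $B$ is a sum of $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $B$ with disjoint rows and columns. Hence

$$\|B_<\|\le\lceil\log_2n\rceil\,\|B\|. \tag{D.1}$$

On an exciting interval, $(n\lambda/2)I\preceq XX^\top\preceq2MnI$. By (3), (D.1) and $n\ge L$,

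$$I-\Phi\Phi^\top\succeq\frac{\mu(2-\bar b)XX^\top}{(1+\mu\|N\|)^2}\succeq\frac{c\lambda L}{n\log^2n}\,I.\qquad\square$$

**Lemma 2.** An interval acts on covariances by the monotone map $P\mapsto\Phi P\Phi^\top+Q$. If $P\preceq2\nu sI$ with $s\ge1$, its image is at most $2\nu se^gI$. This proves subadditivity. It also shows that $w(P)=\log^+(\|P\|/(2\nu))$ increases by at most $g$ over the interval. For one step, the only eigenvalue of $A_t^2+Q/(2\nu)$ that can differ from 1 is $1+b_t(b_t-\bar b)$.

On a good interval, Lemma 1 gives $\|\Phi\|^2\le e^{-\vartheta k/4}\le L^{-2}$, and (3) gives

$$\frac{I-\Phi\Phi^\top}{1+\varepsilon/2}\preceq\frac Q\nu\preceq\frac{I-\Phi\Phi^\top}{1-\varepsilon/2}. \tag{D.2}$$

In particular $\|Q\|\le4\nu/3$. Since $L^{-2}e^w+2/3\le\max(1,e^{w-1})$, a good interval replaces $w$ by at most $(w-1)_+$.

We now argue backward in time, as for a queue [18]. By stationarity, take the run to be $[-t,0)$. Put

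$$\mathcal I_j=[-jT,-(j-1)T),\qquad h_j=(1+g(\mathcal I_j))\,\mathbf 1\{\mathcal I_j\text{ is not good}\}.$$

The sequence $(h_j)$ is stationary and ergodic, with $\mathrm Eh_j\le\delta_0$. Across $\mathcal I_j$, the value $w$ becomes at most $(w+h_j-1)_+$. An earlier start only increases the covariance. Hence, for every $t\in[T,\infty]$, the matrix $P'=Q_{[-t,-T)}$ satisfies

$$w(P')\le\sup_{m\ge2}\Big(\sum_{j=2}^m(h_j-1)\Big)_+ .$$

The right side is almost surely finite by Birkhoff's theorem, so $P_\infty$ is finite. It is positive only if some running average of $h_2,h_3,\dots$ exceeds 1. By the maximal ergodic inequality, this has probability at most $\delta_0$.

Thus, with probability at least $1-2\delta_0$, the interval $\mathcal I_1$ is good and

$$Q_{[-t,0)}=Q_{\mathcal I_1}+\Phi_{\mathcal I_1}P'\Phi_{\mathcal I_1}^\top,\qquad\|\Phi_{\mathcal I_1}\|\le1/L,\qquad\|P'\|\le2\nu. \tag{D.3}$$

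Since $L^{-2}\le\varepsilon/8$, (D.2) and (D.3) give the first inequality in (2).

For finite $t$, let $m=\lfloor t/T\rfloor$. Since $\|\Phi\|^2\le e^g$ on every interval,

$$\log\|\Phi_{[-t,0)}\|^2\le g([-t,-mT))+\sum_{j=1}^mh_j-m .$$

By Markov's inequality, the right side exceeds $-m/2$ with probability at most $2(m+1)\delta_0/m\le4\delta_0$. This proves the second inequality in (2). By Birkhoff's theorem, the right side also tends to $-\infty$ in probability. Together with $Q_{[-t,0)}\uparrow P_\infty$, this gives convergence in distribution. □

## Appendix E: Proof of Proposition 1

**(a)** By stationarity, $P^+=A_0P_\infty A_0+\mu^2\sigma^2\mathbf x_0\mathbf x_0^\top$ has the law of $P_\infty$. With $\mathbf u=\mathbf x_0/\|\mathbf x_0\|$,

$$\mathbf u^\top(P^+/\nu-I)\mathbf u=(1-b_0)^2\,\mathbf u^\top(P_\infty/\nu-I)\mathbf u+b_0(b_0-\beta).$$

Hence, for every $\eta>0$,

$$2\Pr(\|P_\infty/\nu-I\|>\eta)\ge\Pr\big(b_0\le2,\ b_0|b_0-\beta|>2\eta\big).$$

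The Gaussian quadratic form $b_0$ has variance $2\mu^2\|R\|_F^2\ge2\beta^2/L$, and its fourth central moment is at most 15 times its squared variance. By the Paley–Zygmund inequality, $|b_0-\beta|\ge\beta/\sqrt L$ with probability at least $1/60$. By (B.1), $b_0\in[\beta/2,2]$ except with probability $Ce^{-cL}$. Take $\eta=\beta^2/(5\sqrt L)$.

**(b)** Write $b_0=\mu\sum_i\lambda_i\zeta_i^2$, where $\lambda_1\ge1$ is the largest eigenvalue of $R$. Conditioning on $\zeta_2,\dots,\zeta_L$ gives $\Pr(|b_0-1|\le s)\le C\sqrt{sL}$. The negative part of $\log|b_0-1|$ therefore has second moment at most $C\log^2L$.

By (B.1), $b_0\ge1+\beta/2$ except with probability $2e^{-cL}$. Cauchy–Schwarz now gives

$$\mathrm E\log|b_0-1|\ge\log(\beta/2)-o(1)>0 .$$

The matrix $P_L=\mu^2\sigma^2XHH^\top X^\top$ is almost surely nonsingular, because $\det X$ is a nonzero polynomial in samples that have a joint density. Also, $\det P_{t+1}\ge(1-b_t)^2\det P_t$. By the ergodic theorem, $\det P_t\to\infty$ almost surely, so $\|P_t\|\to\infty$. Since $\mathbf e_t$ is conditionally Gaussian with covariance $P_t$, its norm diverges in probability. □
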